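\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\eq}{\triangleq}
\newcommand{\Prob}{\mathbf{Pr}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\spr}{spr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}

\newtheorem{thm}{Theorem}
\newtheorem{defi}{Definition}
\newtheorem{coro}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{ex}{Example}
\newtheorem{ass}{Assumption}
\allowdisplaybreaks

\begin{document}

\title{The Exact Worst-Case Stability Region of\\ Anytime Control Loops Sharing a Processor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study control loops that share randomly varying computing resources and may calculate inputs ahead of time. Each nonlinear plant is described by the factors by which a Lyapunov function shrinks under a given policy and grows in open loop. For any finite-state Markov model of the computing platform, we give a necessary and sufficient condition for moment stabilization, uniformly over all plants with these factors. Necessity covers every algorithm that accesses the models and policies by evaluating them. It holds already for linear time-invariant plants, whose worst-case moments beyond the threshold are exponentially large in the state dimension. Sufficiency uses finite buffers, and treats model predictions as free only if a calculation can span several sampling periods. For $M$ loops with bounded random execution times on one processor, the condition reduces to $M$ explicit inequalities. With a long enough planning frame, these are attained by a priority rule that uses none of the distributions.
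\end{abstract}

\section{Introduction}
An embedded processor often serves several feedback loops, along with other tasks that interrupt them unpredictably. The designer then needs to know which collections of loops it can support. If the aim is to meet all deadlines of periodic tasks, Liu and Layland~\cite{ll73} gave a complete answer, consisting of an exact test and one priority rule that succeeds whenever the test is passed. A control loop, however, tolerates missed deadlines, and what matters is whether it stays stable. Seto et al.~\cite{slss96} and Cervin et al.~\cite{ceba02} therefore chose task periods according to control cost. For shared networks, Walsh et al.~\cite{wyb02} and Kundu and Quevedo~\cite{kq20} gave stability conditions for particular classes of schedules. Liu et al.~\cite{lqjvl23} obtained necessary and sufficient conditions for scheduling remote estimators, where one successful transmission resets the error.

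Anytime control adapts the calculation itself to the time available~\cite{bb04,gfb11}. Quevedo and Gupta~\cite{qg13} proposed spending spare time on a sequence of future inputs, to be used when the processor is absent. Their method has been extended to Markovian availability~\cite{qmg15}, event-triggered sensing~\cite{qgmy14}, several control laws~\cite{dlq19} and fading channels~\cite{lqlv22}. These works give sufficient conditions for one loop under a specified algorithm. They do not determine what the best algorithm can achieve, nor how the processor should be divided among loops, a question raised in the conclusions of~\cite{qg13}.

In the present work we answer both questions in the worst case over the plants considered in~\cite{qg13}. Suppose that the Lyapunov function of loop $i$ shrinks by a factor $\rho_i\in(0,1)$ under its policy, and grows by at most $\alpha_i$ under zero input. We ask for moment bounds that hold for all such plants, whatever their dimension. The algorithm may be arbitrary, provided that it accesses the models and policies only by evaluating them. The main results are as follows.
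\begin{itemize}
\item On any finite-state Markov platform, such bounds are achievable if and only if a max--min of spectral radii is less than one (Theorem~\ref{thm:main}). They are achieved with finite buffers and, for Lipschitz plants, in the presence of disturbances. Extra model predictions, treated as free, are needed only if a calculation can span several sampling periods.
\item If the condition fails, then every algorithm fails on linear time-invariant plants with linear policies (Theorem~\ref{thm:converse}).
\item The condition becomes an explicit test, attained by a priority rule, for one processor with bounded random execution times (Theorem~\ref{thm:single}) and for a class of multicore platforms (Theorem~\ref{thm:cores}).
\end{itemize}
The demands of the loops do not add up. There are $M$ loops that can run together although each, on its own, needs more than $99\%$ of the processor (Corollary~\ref{cor:shares}).

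The scheduling arguments borrow from several sources. Reducing a vector problem to its weighted sums goes back to Blackwell~\cite{b56}. Our priority rules are relatives of those that Stolyar and Ramanan~\cite{sr01}, Stolyar~\cite{s08} and Venkataramanan and Lin~\cite{vl10} proved optimal for queue overflow. Our tests resemble the data-rate conditions of Martins et al.~\cite{mde06} and Minero et al.~\cite{mfdn09}. For queues and channels, however, conservation of work or of information limits what one unit of service can achieve. No such law is evident for computation, since a computed vector can be stored, scaled and combined with others indefinitely. We supply one for linear plants, in the form of a lower bound on the state in terms of the \emph{rank} of the input sequence. We then hide the plant behind random rotations, as is customary in oracle complexity~\cite{ny83,ser18}. Chen and Hazan~\cite{ch21} used random matrices to show that unknown linear plants force transients exponential in the dimension. Here a stabilizing policy can be queried, and we find the exact query rate at which such transients set in.

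Section~\ref{sec:problem} states the problem and Section~\ref{sec:algorithm} describes the algorithm. The general condition is established in Sections~\ref{sec:general} and~\ref{sec:converse}. Section~\ref{sec:tests} derives the explicit tests, Section~\ref{sec:examples} evaluates them on examples, and Section~\ref{sec:conclusions} concludes.

\paragraph*{Notation}
We let $\N_0=\{0,1,\dots\}$. The Euclidean norm is $|\cdot|$ and the induced norm is $\|\cdot\|$. For a matrix $H$, the transpose is $H^\top$, the spectral radius is $\spr H$, and the largest absolute row sum is $\|H\|_\infty$. The all-ones vector is $\one$, and $\Omega$ is the set of probability vectors in $\R^M$. The letters $C$ and $C'$ denote finite constants that may change from line to line. All maps are assumed measurable.

\section{Problem Formulation}
\label{sec:problem}
Consider $M$ plants of arbitrary finite dimensions,
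\begin{equation*}
x_i(k+1)=f_i(x_i(k),u_i(k),w_i(k)),\quad k\in\N_0,
\end{equation*}
with inputs $u_i$ and unmeasured disturbances $w_i$. Fix numbers $0<\rho_i<1\le\alpha_i$ and a moment order $m>0$. We use the two Lyapunov inequalities of~\cite{qg13}.

\begin{ass}
\label{ass:lyap}
For each $i$ there are a function $V_i\ge0$ and a policy $\kappa_i$ such that, for all $x$,
\begin{align*}
V_i(f_i(x,\kappa_i(x),0))&\le\rho_iV_i(x),\\
V_i(f_i(x,0,0))&\le\alpha_iV_i(x).
\end{align*}
\end{ass}

The next assumption is needed only when disturbances are present. It does not ask for continuity of $\kappa_i$.

\begin{ass}
\label{ass:lip}
Each $V_i$ is Lipschitz, and each $f_i$ is Lipschitz in $(x,w)$, uniformly in $u$.
\end{ass}

Throughout, we write
\begin{equation*}
c_i\eq\ln(\alpha_i/\rho_i),\qquad R_i\eq(\ln\alpha_i)/c_i\in[0,1).
\end{equation*}
Thus, growth and decay balance if the policy is applied in a fraction $R_i$ of the steps.

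An \emph{iteration} of loop $i$ consists of one evaluation of $\kappa_i$ and one of $f_i$. Let $N_i(k)$ be the number of iterations of loop $i$ completed in step $k$, before $u_i(k)$ is applied.

\begin{ass}
\label{ass:platform}
The computing platform has a state $g(k)$ in a finite set $\mathcal G$. At the start of step $k$, a decision $d(k)$ is taken from a finite set $\mathcal D$. The pair $(N(k),g(k+1))$, with $N(k)\in\{0,\dots,\bar N\}^M$, is then drawn from a law that depends only on $(g(k),d(k))$. The randomness used in these draws is independent of the plants, their initial states and their disturbances.
\end{ass}

This model accommodates several cores, correlated interruptions, switching overheads and random execution times. We call the platform \emph{slotted} if every iteration ends in the step in which it begins, as in~\cite{qg13}. Otherwise, each loop may carry one unfinished iteration into the next step.

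\begin{defi}[Anytime algorithm]
\label{def:alg}
An anytime algorithm chooses the decisions and the plant inputs causally. It may be randomized and have unlimited memory. It knows $m$, $\alpha_i$, $\rho_i$, $V_i$, the dimensions and the platform model, and observes $g(k)$, $N(k)$ and all $x_i(k)$. Its only other access to the plants is as follows. In step $k$ it obtains $N_i(k)$ values of $\kappa_i$ and at most $F$ values of each $f_i(\cdot,\cdot,0)$, at adaptively chosen points. Here $F$ is any constant that does not depend on the plants. All other calculations are free.
\end{defi}

These generous allowances strengthen the converse. The algorithm we propose uses few of them.

\begin{defi}[Schedulability]
\label{def:sched}
The loops $(\alpha_i,\rho_i)_{i\le M}$ are schedulable on the platform if there are an anytime algorithm and a constant $C$ such that, with $w_i\equiv0$,
\begin{equation}
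\label{eq:sched}
\sum_{k=0}^\infty\sum_{i=1}^M\E\{V_i(x_i(k))^m\}\le C\max_iV_i(x_i(0))^m
\end{equation}
for all plants satisfying Assumption~\ref{ass:lyap}, all $x_i(0)$ and all $g(0)$.
\end{defi}

If $V_i$ dominates a class-$\mathcal K_\infty$ function of $|x|$, then \eqref{eq:sched} implies stochastic stability in the sense of~\cite{qg13}. It is essential that $C$ not depend on the dimension. A linear policy on $\R^n$ can be identified from $n$ evaluations, after which Definition~\ref{def:alg} no longer restricts its use. Theorem~\ref{thm:converse} shows how large the state can become in the meantime.

\section{Anytime Control Through Extension of Control Sequences}
\label{sec:algorithm}
A \emph{schedule} is a rule, possibly randomized, for choosing $d(k)$ from the history of the platform. Define the counts and \emph{levels}
\begin{equation*}
S_i(t)\eq\sum_{k<t}N_i(k),\qquad Z_i(t)\eq c_i\big(R_it-S_i(t)\big),
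\end{equation*}
so that $e^{Z_i(t)}=\alpha_i^t(\rho_i/\alpha_i)^{S_i(t)}$. A schedule is \emph{contracting} if there are $C$ and $\mu<1$ such that, for all $t$ and $g(0)$,
\begin{equation}
\label{eq:contracting}
\E\big\{\max_ie^{mZ_i(t)}\big\}\le C\mu^t.
\end{equation}

\subsection{Algorithm Description}
Algorithms A$_1$ and A$_2$ of~\cite{qg13} start a new sequence whenever the processor is available. Algorithm A$_3$, described next, continues the existing one. Time is divided into frames of $\Lambda$ steps. At the start of every frame, a given schedule is restarted with its counts set to zero.

On a slotted platform, loop $i$ holds a buffer, initially empty, and a predicted state $\chi_i$. In step $k$ it proceeds as follows.
\begin{enumerate}
\item In each iteration granted to it, unless the buffer already reaches the end of the frame:
\begin{itemize}
\item if the buffer is empty, set $\chi_i\leftarrow x_i(k)$;
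\item append $u=\kappa_i(\chi_i)$ to the buffer;
\item set $\chi_i\leftarrow f_i(\chi_i,u,0)$.
\end{itemize}
\item Remove the first entry of the buffer and apply it. If there is none, apply zero.
\end{enumerate}
This version evaluates $f_i$ and $\kappa_i$ only within iterations.

If the platform is not slotted, a result may arrive after the step for which it was intended, so we work one frame ahead. In frame $l$, initialize $\chi_i$ to the nominal prediction of $x_i((l+1)\Lambda)$, given $x_i(l\Lambda)$ and the inputs already fixed for frame $l$. Each iteration that begins and ends in frame $l$ adds one input for frame $l+1$ and advances $\chi_i$, until there are $\Lambda$ inputs. Missing inputs, and those of frame $0$, are zero. This version uses $\Lambda$ additional model evaluations per loop and frame.

\subsection{Basic Properties}
\begin{ex}
Let $M=1$, $\Lambda=5$ and $(N(0),\dots,N(4))=(3,1,1,0,0)$ on a slotted platform. Algorithms A$_1$ and A$_2$ spend the iterations at $k=1,2$ on inputs they already hold, and apply zero at $k=3,4$. Algorithm A$_3$ supplies all five inputs.
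\end{ex}

Let $\delta=0$ for the slotted version and $\delta=1$ otherwise. Fix a loop and drop its index. Write $Z^l$ for its level counted from the start of frame $l$, and put
\begin{equation*}
\Gamma_l\eq\frac{\alpha}{\rho}\max_{0\le t\le\Lambda}\rho^{\Lambda-t}e^{Z^l(t)},\qquad\Gamma_{-1}\eq\alpha^\Lambda.
\end{equation*}
Let $v_l\eq V(x(l\Lambda))$, and let $\bar w_l$ be the sum of $|w(k)|$ over frames $l-1$ and $l$.

\begin{lem}
\label{lem:frame}
Suppose that Assumption~\ref{ass:lyap} holds, and that $w\equiv0$ or Assumption~\ref{ass:lip} holds. Then Algorithm A$_3$ gives
\begin{equation}
\label{eq:frame}
v_{l+1}\le\Gamma_{l-\delta}\,v_l+C'\bar w_l,
\end{equation}
and $V(x(k))\le\alpha^\Lambda v_l+C'\bar w_l$ throughout frame $l$. The constant $C'$ depends only on $\Lambda$, $\alpha$ and the Lipschitz constants.
\end{lem}

\begin{proof}
Call a step \emph{planned} if it uses a computed input, and \emph{empty} otherwise. In a planned step $k$ of frame $l$, the input is $\kappa(\chi(k))$. Here $\chi(k)$ was predicted from a measurement in frame $l-1$ or $l$, using the inputs actually applied. The prediction errors at $k$ and $k+1$ are therefore at most $C'\bar w_l$. Since $V(\chi(k+1))\le\rho V(\chi(k))$, we get
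\begin{equation*}
V(x(k+1))\le\rho V(x(k))+C'\bar w_l.
\end{equation*}
In an empty step the same holds with $\alpha$ in place of $\rho$. This proves the second claim. It also proves \eqref{eq:frame} with the factor $\rho^\Lambda(\alpha/\rho)^\ell$, where $\ell$ is the number of empty steps in the frame.

If $\delta=0$, let $t$ be the number of steps of the frame up to and including its last empty step, with $t=0$ if there is none. All $S(t)$ inputs computed by then have been applied, so $\ell=t-S(t)$. If $\delta=1$ and $l\ge1$, then $\ell\le1+\max\{0,\Lambda-S(\Lambda)\}$, with the counts of frame $l-1$. In both cases \eqref{eq:frame} follows from
$\rho^\Lambda(\alpha/\rho)^{t-S(t)}=\rho^{\Lambda-t}e^{Z(t)}$.
If $\delta=1$ and $l=0$, the factor is $\alpha^\Lambda$.
\end{proof}

\section{Stochastic Stability on a General Platform}
\label{sec:general}
For $\omega\in\Omega$ and a map $\pi\colon\mathcal G\to\mathcal D$, define the nonnegative matrix $H_\pi(\omega)$ whose $(g,g')$ entry is
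\begin{equation*}
\E\big\{e^{m\omega^\top Z(1)}\,1_{\{g(1)=g'\}}\;\big|\;g(0)=g,\ d(0)=\pi(g)\big\}.
\end{equation*}
If $d(k)=\pi(g(k))$ for all $k$, then $\E\{e^{m\omega^\top Z(t)}\}$ is entry $g(0)$ of $H_\pi(\omega)^t\one$. Put
\begin{equation}
\label{eq:lambda}
\lambda(\omega)\eq\min_\pi\spr H_\pi(\omega),\qquad\lambda^\star\eq\max_{\omega\in\Omega}\lambda(\omega).
\end{equation}

\subsection{Bounds on the Levels}
The first lemma is a standard fact of risk-sensitive dynamic programming, cf.~\cite{hm72}. We include a proof because we do not assume irreducibility.

\begin{lem}
\label{lem:lower}
For every $\omega\in\Omega$ and $t\ge1$ there is a state $g(0)$ from which every schedule gives $\E\{e^{m\omega^\top Z(t)}\}\ge\lambda(\omega)^t$.
\end{lem}

\begin{proof}
Let $\mathcal Th\eq\min_\pi H_\pi(\omega)h$, componentwise. One $\pi$ attains all these minima, and $\mathcal T$ is monotone and positively homogeneous. By dynamic programming, the least expectation is entry $g(0)$ of $\mathcal T^t\one$.

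Suppose that $\mathcal T^t\one\le\mu^t\one$ for some $0<\mu<\lambda(\omega)$. The positive vector $h\eq\min_{0\le j<t}\mu^{-j}\mathcal T^j\one$ then satisfies
\begin{equation*}
\mathcal Th\le\mu\min_{1\le j\le t}\mu^{-j}\mathcal T^j\one\le\mu h.
\end{equation*}
Hence $H_\pi(\omega)h\le\mu h$ for some $\pi$. This gives $\spr H_\pi(\omega)\le\mu$, a contradiction.
\end{proof}

Conversely, if each weighted average of the levels can be driven down, then so can their maximum.

\begin{lem}
\label{lem:upper}
If $\lambda^\star<1$, then a contracting schedule exists.
\end{lem}

\begin{proof}
For each $\omega$ there are $\pi$ and $t$ with $\|H_\pi(\omega)^t\|_\infty<1/2$. This inequality persists in a neighborhood of $\omega$, on which the powers of $H_\pi$ therefore tend to zero uniformly. Since $\Omega$ is compact, there are maps $\pi(\omega)$ and a block length $T$ such that
\begin{equation}
\label{eq:block}
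\big\|H_{\pi(\omega)}(\omega)^T\big\|_\infty\le1/4,\quad\forall\omega\in\Omega.
\end{equation}

Let $\eta>0$, and let $\nu\in\Omega$ be proportional to $(1/c_i)_i$. Define
\begin{equation*}
P(Z)\eq\frac1\eta\ln\sum_i\nu_ie^{\eta Z_i},\qquad
\omega_i(Z)\eq\frac{\nu_ie^{\eta Z_i}}{\sum_j\nu_je^{\eta Z_j}}.
\end{equation*}
At each time $lT$, set $\omega=\omega(Z(lT))$ and use $\pi(\omega)$ for $T$ steps. Every entry of the resulting increment $\Delta$ of $Z$ lies in $[-bT,bT]$, where $b\eq(\bar N+1)\max_ic_i$. Hoeffding's lemma gives
\begin{equation*}
P(Z+\Delta)-P(Z)=\frac1\eta\ln\sum_i\omega_ie^{\eta\Delta_i}\le\omega^\top\Delta+\frac{\eta b^2T^2}{2}.
\end{equation*}
Choose $\eta$ with $e^{m\eta b^2T^2/2}\le2$. By \eqref{eq:block} and conditioning on the past, $\E\{e^{mP(Z(lT))}\}\le2^{-l}$. Finally,
$Z_i(t)\le P(Z(lT))-(\ln\nu_i)/\eta+bT$
for $lT\le t<(l+1)T$, and \eqref{eq:contracting} follows.
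\end{proof}

\subsection{Main Result}
\begin{thm}
\label{thm:main}
Under Assumption~\ref{ass:platform}, the following are equivalent:
\begin{itemize}
\item[(a)] the loops are schedulable;
\item[(b)] a contracting schedule exists;
\item[(c)] $\lambda^\star<1$.
\end{itemize}
Moreover, let Algorithm A$_3$ use a contracting schedule and any sufficiently large $\Lambda$. For plants satisfying Assumption~\ref{ass:lyap}, and Assumption~\ref{ass:lip} if disturbances are present,
\begin{multline}
\label{eq:iss}
\E\{V_i(x_i(k))^m\}\le C\mu^k\,\E\{V_i(x_i(0))^m\}\\
+C'\sup_j\E\{|w_i(j)|^m\}.
\end{multline}
Here $\Lambda$, $C$ and $\mu<1$ do not depend on the plants, and $C'$ depends on them only through the Lipschitz constants.
\end{thm}

\begin{proof}
Lemma~\ref{lem:upper} shows that (c) implies (b). Theorem~\ref{thm:converse} below shows that (a) implies (c). It remains to derive \eqref{eq:iss}, and hence (a), from (b).

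With the constant $\mu$ of \eqref{eq:contracting}, the conditional mean of $\Gamma_l^m$, given the platform history before frame $l$, is at most
\begin{equation*}
C\sum_{t=0}^{\Lambda}\rho^{m(\Lambda-t)}\mu^t\le C(\Lambda+1)\max\{\rho^m,\mu\}^\Lambda.
\end{equation*}
For large $\Lambda$ this is below $2^{-m-1}$. Now $v_l$ is determined by the initial state, the disturbances and the platform history before frame $l-\delta$, and the schedule ignores the plants. Raising \eqref{eq:frame} to the power $m$ and using $(a+b)^m\le2^m(a^m+b^m)$, we obtain
\begin{equation*}
\E\{v_{l+1}^m\}\le\tfrac12\E\{v_l^m\}+C'\sup_j\E\{|w(j)|^m\},\quad l\ge\delta.
\end{equation*}
Iterating, and using the bound of Lemma~\ref{lem:frame} within frames, gives \eqref{eq:iss} with rate $2^{-1/\Lambda}$.
\end{proof}

Note that \eqref{eq:iss} involves only the initial state and disturbance of loop $i$, so that one loop cannot harm another. Note also that Definition~\ref{def:alg} allows the processor to be allocated according to the plant states. By Theorem~\ref{thm:main}, this does not enlarge the worst-case stability region.

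\section{Instability with Arbitrary Algorithms}
\label{sec:converse}
We now show that no algorithm can do substantially better than $|x_i(t)|=e^{Z_i(t)}$ on suitable linear plants. In the first two subsections we consider one loop, drop its index, and write
\begin{equation*}
\sigma\eq\rho/\alpha,\qquad\bar\sigma\eq\sqrt{1-\sigma^2}.
\end{equation*}

\subsection{Input Sequences of Low Rank}
Let $\mathcal H$ be the real Hilbert space with an orthonormal basis indexed by the finite words over $\{0,1\}$, and let $\xi_0$ be the empty word. For $b\in\{0,1\}$, let $L_b$ put the letter $b$ in front of each word. Then $L_0$ and $L_1$ are isometries whose ranges are orthogonal to each other and to $\xi_0$. Consider
\begin{equation}
\label{eq:fock}
\xi(k+1)=\alpha L_0\xi(k)+(\bar\sigma L_0-\sigma L_1)\zeta(k),\quad\xi(0)=\xi_0.
\end{equation}
Zero input multiplies the norm by $\alpha$. The feedback $\zeta=-\alpha\bar\sigma\xi$ gives the closed loop $\rho(\sigma L_0+\bar\sigma L_1)$, which multiplies it by $\rho$. One new input vector thus gains a factor $\sigma$. The next lemma shows that no reuse of input vectors gains more.

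\begin{lem}
\label{lem:rank}
If $\zeta(0),\dots,\zeta(t-1)$ span a space of dimension at most $d$, then $|\xi(t)|\ge\alpha^t\sigma^d$.
\end{lem}

\begin{proof}
Projecting the inputs onto words of bounded length does not increase their rank. By continuity, we may thus assume that they are finitely supported. We may also assume that their span has dimension exactly $d$, with orthonormal basis $\zeta_1,\dots,\zeta_d$.

Every word is uniquely of the form $0^jv$, where $v$ is empty or begins with $1$. Identify this word with the monomial $z^jv$. A finitely supported vector becomes a vector-valued polynomial, and its norm is the root mean square of that polynomial on $|z|=1$. The operator $L_0$ becomes multiplication by $z$. The vector $\xi_0$ and all vectors in the range of $L_1$ become constants.

The vectors $b_j\eq(\bar\sigma L_0-\sigma L_1)\zeta_j$ have unit norm, and $b_j(0)=-\sigma L_1\zeta_j$. By \eqref{eq:fock}, the state $\xi(t)$ is the polynomial
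\begin{equation*}
y(z)=\alpha^tz^t\xi_0+\sum_{j=1}^dp_j(z)b_j(z)
\end{equation*}
for some scalar polynomials $p_j$. Let $\Pi$ give the $d+1$ coordinates along the orthonormal constants $\xi_0,-L_1\zeta_1,\dots,-L_1\zeta_d$. The polynomial
\begin{equation*}
D(z)\eq\det\big[\Pi\xi_0,\ \Pi b_1(z),\ \dots,\ \Pi b_d(z)\big]
\end{equation*}
has $D(0)=\sigma^d$. Replacing its first column by $\Pi y(z)$ multiplies the determinant by $\alpha^tz^t$. Hadamard's inequality therefore yields
\begin{equation*}
\alpha^t|D(z)|\le|y(z)|\prod_{j=1}^d|b_j(z)|,\qquad|z|=1.
\end{equation*}

Take logarithms and average over the circle. By Jensen's formula, the mean of $\ln|D|$ is at least $\ln|D(0)|=d\ln\sigma$. By concavity of the logarithm, the mean of $\ln|b_j|$ is at most $0$, and that of $\ln|y|$ is at most $\ln|\xi(t)|$.
\end{proof}

\subsection{A Random Linear Plant}
Let $n$ be even, and fix an orthogonal $n\times n$ matrix $J$ with $J^\top=-J$. Let $U$, $O$ and $K$ be independent and uniformly distributed on the orthogonal group. With $U_0\eq UO$ and $U_1\eq UJO$, define
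\begin{equation}
\label{eq:plant}
A\eq\alpha U_0,\qquad B\eq-\alpha\bar\sigma(\bar\sigma U_0-\sigma U_1)K^\top.
\end{equation}
Take $f(x,u,w)=Ax+Bu+w$, $\kappa(x)=Kx$ and $V(x)=|x|$. Then $A+BK=\rho\,U(\sigma I+\bar\sigma J)O$, so
\begin{equation}
\label{eq:norms}
\|A\|=\alpha,\quad\|A+BK\|=\rho,\quad\|B\|\le\alpha,\quad\|K\|=1.
\end{equation}
Every realization satisfies Assumptions~\ref{ass:lyap} and~\ref{ass:lip}. We show that, on the vectors an algorithm encounters, $U_0$ and $U_1$ act almost like $L_0$ and $L_1$.

\begin{lem}
\label{lem:random}
There is an absolute constant $C_0$ with the following property. Run any anytime algorithm on \eqref{eq:plant} for $t$ steps, with $w\equiv0$ and $x(0)$ a fixed unit vector. Let $q$ be a deterministic bound on the number of evaluations of $f$ and $\kappa$, where each step of the plant counts as an evaluation of $f$. For every $\varepsilon\in(0,1)$,
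\begin{equation}
\label{eq:random}
|x(t)|\ge(1-\varepsilon)^{q+1}e^{Z(t)}
\end{equation}
except with probability at most $\exp\big(C_0(q+1)-n\varepsilon^2/C_0\big)$.
\end{lem}

\begin{proof}
Condition on the other plants and on the randomness of the platform and the algorithm. The argument of each evaluation is then a function of earlier results.

List, in order of occurrence, the vector $x(0)$, the argument of each evaluation of $\kappa$, and the two vectors $x$ and $K^\top u$ for each evaluation $f(x,u,0)$. Call them $v_1,\dots,v_r$, adding zeros so that $r=2q+1$. Put $X_j\eq\spn\{v_1,\dots,v_j\}$ and $X\eq X_r$. We may assume $n\ge4r$, since otherwise the claim is vacuous for large $C_0$.

\emph{Step 1: Revealing the matrices.}
We reveal $U$, $O$ and $K$ one vector at a time, and build three families $\mathcal A$, $\mathcal K$, $\mathcal U$ of unit vectors. At $v_j$ we do the following.
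\begin{itemize}
\item Suppose that $v_j=K^\top u$. If $u$ has a nonzero component orthogonal to the subspace on which $K^\top$ is known, normalize that component and add its image under $K^\top$ to $\mathcal K$.
\item Otherwise, $v_j$ is already known. If it has a nonzero component orthogonal to all three families, normalize that component and add it to $\mathcal A$. If $v_j$ is an argument of $\kappa$, reveal $Kv_j$.
\item In both cases, if $X_j\ne X_{j-1}$, take a unit vector $e_j\in X_j$ orthogonal to $X_{j-1}$ and reveal $Oe_j$. Then reveal $U$ on $OX_j+JOX_j$, by applying it to at most two further orthonormal vectors. Add their images to $\mathcal U$.
\end{itemize}
The revealed data determine everything the algorithm sees. After $v_j$ is treated, $\mathcal U$ spans $U_0X_j+U_1X_j$. The subspace on which $K$ is known is spanned by $\mathcal K$ and the arguments of $\kappa$. Hence
\begin{equation}
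\label{eq:inputs}
K^\top u\in\spn\big(\mathcal K\cup\{\text{earlier arguments of }\kappa\}\big)
\end{equation}
for every evaluation of $f$. By induction on $j$,
\begin{equation}
\label{eq:nested}
X_j\subseteq\spn(\mathcal A\cup\mathcal K)+U_0X_{j-1}+U_1X_{j-1}.
\end{equation}

Each family is orthonormal and has at most $2r$ members. Each member of $\mathcal A$ is orthogonal to all earlier members of the three families, and the first is $x(0)$.

Given the past, the three matrices remain independent, and each is a uniformly distributed isometry between the orthogonal complements of its revealed domain and range. This follows by induction from the invariance of the uniform distribution. Call the members of $\mathcal K$ and $\mathcal U$, and the vectors $Oe_j$, \emph{fresh}. Each fresh vector $h$ is conditionally uniform on the unit sphere of a subspace of dimension at least $n/2$. Thus, for every $y$ determined by the past,
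\begin{equation}
\label{eq:subg}
\E\{e^{y^\top h}\mid\text{past}\}\le e^{|y|^2/n}.
\end{equation}

\emph{Step 2: Near orthogonality.}
Consider four matrices of inner products: one for each pair among $\mathcal A$, $\mathcal K$, $\mathcal U$, and one between $(Oe_j)$ and $(JOe_j)$. Pad them with zeros to size $2r\times2r$. Let $G$ be one of them, and fix unit vectors $a,b\in\R^{2r}$.

Group the terms of $a^\top Gb$ according to the later of the two vectors involved. Terms whose later vector belongs to $\mathcal A$ vanish, and so do the terms $(Oe_j)^\top JOe_j$. What remains is a sum $\sum_hy_h^\top h$ over fresh vectors, where $y_h$ is known before $h$ is revealed.

For the first three matrices, $y_h$ is the coefficient of $h$ times a partial sum, of norm at most one, over the other family. For the fourth, after numbering the $e_j$ consecutively, the vector that multiplies $Oe_j$ is
\begin{equation*}
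\sum_{i<j}(a_jb_i-a_ib_j)JOe_i,
\end{equation*}
of norm at most $|a_j|+|b_j|$. In all cases $\sum_h|y_h|^2\le4$. Successive conditioning with \eqref{eq:subg} gives $\E\{e^{\theta a^\top Gb}\}\le e^{4\theta^2/n}$ for all $\theta$, and therefore
\begin{equation*}
\Prob\{a^\top Gb>\varepsilon/6\}\le e^{-n\varepsilon^2/576}.
\end{equation*}

The unit sphere of $\R^{2r}$ has a $1/4$-net with at most $9^{2r}$ points, and $\|G\|$ is at most twice the maximum of $a^\top Gb$ over this net~\cite[Ch.~4]{v18}. So all four matrices have norm at most $\varepsilon/3$, except with probability at most $4\cdot9^{4r}e^{-n\varepsilon^2/576}$. This is of the form claimed, and we assume the norm bounds from now on.

The joint Gram matrix of $\mathcal A$, $\mathcal K$, $\mathcal U$ is then at least $(1-2\varepsilon/3)I$. Also $|Oa+JOb|^2\ge(1-\varepsilon/3)(|a|^2+|b|^2)$ for $a,b\in X$. List the members of $\mathcal A$ and $\mathcal K$ as $h_1=x(0),h_2,\dots$. It follows that every vector
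\begin{equation}
\label{eq:rep}
v=\sum_l\beta_lh_l+U_0a+U_1b,\qquad a,b\in X,
\end{equation}
satisfies
\begin{equation}
\label{eq:riesz}
|v|^2\ge(1-\varepsilon)\big(|\beta|^2+|a|^2+|b|^2\big).
\end{equation}
In particular, the representation \eqref{eq:rep} is unique.

\emph{Step 3: Transfer to $\mathcal H$.}
Let $Y$ be the space of vectors \eqref{eq:rep}. By \eqref{eq:nested} it contains $X$. Define linear maps $\Phi_j\colon Y\to\mathcal H$ by $\Phi_0=0$ and
\begin{equation*}
\Phi_{j+1}v\eq\beta_1\xi_0+L_0\Phi_ja+L_1\Phi_jb.
\end{equation*}
The three terms are orthogonal, so \eqref{eq:riesz} gives $\|\Phi_j\|\le(1-\varepsilon)^{-j/2}$. By \eqref{eq:nested} and induction on $j$, all $\Phi_i$ with $i\ge j$ agree on $X_j$. Thus $\Phi\eq\Phi_{r+1}$ has norm at most $(1-\varepsilon)^{-q-1}$, vanishes on $\mathcal K$, and satisfies
\begin{equation*}
\Phi x(0)=\xi_0,\qquad\Phi U_bv=L_b\Phi v\quad(v\in X,\ b=0,1).
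\end{equation*}

By \eqref{eq:plant}, the sequence $\xi(k)=\Phi x(k)$ obeys \eqref{eq:fock} with $\zeta(k)=-\alpha\bar\sigma\,\Phi K^\top u(k)$. By \eqref{eq:inputs}, these inputs lie in the span of the images under $\Phi$ of the $S(t)$ arguments of $\kappa$. Lemma~\ref{lem:rank} now gives $|\Phi x(t)|\ge\alpha^t\sigma^{S(t)}=e^{Z(t)}$, which proves \eqref{eq:random}.
\end{proof}

\subsection{Main Result}
\begin{thm}
\label{thm:converse}
Let Assumption~\ref{ass:platform} hold, and fix any anytime algorithm in the sense of Definition~\ref{def:alg}. Consider undisturbed linear time-invariant plants and linear policies that satisfy \eqref{eq:norms} with $(\alpha_i,\rho_i)$, started from unit vectors.
\begin{itemize}
\item[(i)] If $\lambda^\star\ge1$, then $\sum_{k,i}\E\{|x_i(k)|^m\}$ is unbounded over such plants and over $g(0)$.
\item[(ii)] If $\lambda^\star>1$, then there is $b>0$ such that, for every sufficiently large even $n$, some such plants of dimension $n$ and some $g(0)$ give
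\begin{equation*}
\sup_{k,i}\E\{|x_i(k)|^m\}\ge e^{bn}.
\end{equation*}
\end{itemize}
\end{thm}

\begin{proof}
Draw the $M$ plants independently according to \eqref{eq:plant}, and let expectations include this randomness. The decisions of the algorithm then form a randomized schedule. Let $\omega$ attain the maximum in \eqref{eq:lambda}. For $t\ge1$, start the platform in the state $g_t$ given by Lemma~\ref{lem:lower}.

Lemma~\ref{lem:random} applies to each loop with $q+1=C_1t$, where $C_1\eq F+\bar N+2$. Put $\bar\alpha\eq\max_i\alpha_i$. Since $\omega^\top Z(t)\le\max_iZ_i(t)\le t\ln\bar\alpha$, the two lemmas give
\begin{multline}
\label{eq:growth}
\sum_i\E\{|x_i(t)|^m\}\ge(1-\varepsilon)^{mC_1t}\\
\times\Big((\lambda^\star)^t-M\bar\alpha^{mt}e^{C_0C_1t-n\varepsilon^2/C_0}\Big).
\end{multline}

For (i), fix $t_0$. Choose first $\varepsilon$ small and then $n$ large, so that the right side of \eqref{eq:growth} is at least $1/2$ for all $t\le t_0$. Some state occurs at least $t_0/|\mathcal G|$ times among $g_1,\dots,g_{t_0}$. From that state, the sum in (i) is at least $t_0/(2|\mathcal G|)$, and $t_0$ was arbitrary.

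For (ii), fix $\varepsilon$ with $(1-\varepsilon)^{mC_1}\lambda^\star>1$. Take $t=\lfloor n/C_2\rfloor$, with $C_2$ so large that the subtracted term in \eqref{eq:growth} is at most $1/2$ for large $n$. The right side then grows exponentially in $n$.

In both cases, some realization of the plants gives a value no smaller than the average over the plants.
\end{proof}

\begin{rem}
There is also a converse in which nothing is hidden. Let each loop be the fixed infinite-dimensional plant \eqref{eq:fock}, fully known to the controller. Require only that its first $t$ inputs span at most $S_i(t)$ dimensions, that is, one new vector per iteration. If $\lambda^\star\ge1$, then Lemmas~\ref{lem:lower} and~\ref{lem:rank} show that $\sum_{k,i}\E\{|\xi_i(k)|^m\}=\infty$ from some $g(0)$.
\end{rem}

\section{Stability Tests for Particular Platforms}
\label{sec:tests}
In this section, availability is governed by a finite Markov chain with transition matrix $Q$, unaffected by the decisions.

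\subsection{One Processor with Random Execution Times}
When the chain is in state $g$, the processor supplies $s_g\in\N_0$ quanta of time during the step. Iteration $l$ of loop $i$ takes $\tau_{i,l}\in\{1,\dots,\bar\tau\}$ quanta. These times are independent of each other and of the chain, and those of loop $i$ have a common law. They are not known in advance. An iteration may be suspended and resumed, but not aborted.

This is an instance of Assumption~\ref{ass:platform}. The platform state consists of the state of the chain and the service received by each loop's current iteration. A decision is a rule for assigning the quanta of one step, given the completions so far in that step. If all $\tau_{i,l}=1$, then the platform is slotted, and for $M=1$ we recover the model of~\cite{qg13}.

For $\theta\ge0$, define
\begin{equation*}
\varphi_i(\theta)\eq\ln\E\{e^{\theta\tau_{i,1}}\},\quad
\psi(\theta)\eq-\ln\spr\big(\diag(e^{-\theta s_g})Q\big).
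\end{equation*}
Number the loops so that $\alpha_1\ge\dots\ge\alpha_M$. Let $\theta_j>0$ be the unique solution of
\begin{equation}
\label{eq:theta}
\sum_{i\le j}\varphi_i(\theta_j)/c_i=m.
\end{equation}

\begin{thm}
\label{thm:single}
The loops are schedulable on this processor if and only if
\begin{equation}
\label{eq:test}
\sum_{i\le j}R_i\,\varphi_i(\theta_j)<\psi(\theta_j),\qquad j=1,\dots,M.
\end{equation}
In that case the following schedule is contracting for every sufficiently large $T$. In each block of $T$ steps, always serve the loop with the largest key $c_i(R_iT-S_i)$, where $S_i$ counts its completions so far in the block.
\end{thm}

\begin{proof}
Let $W(t)$ be the number of quanta supplied in the first $t$ steps. The maximum of $\E\{e^{-\theta W(t)}\}$ over initial states equals $\|(\diag(e^{-\theta s_g})Q)^t\|_\infty$. It therefore lies between $e^{-t\psi(\theta)}$ and $e^{-t\psi(\theta)+o(t)}$.

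\emph{Sufficiency.} Let $Y\eq\max_iZ_i(T)$, the largest key at the end of a block. Fix $y\le T\ln\alpha_1$. Let $j$ be the last index with $T\ln\alpha_j\ge y$, and put $n_i\eq\lfloor R_iT-y/c_i\rfloor$ for $i\le j$.

Keys never increase. So if $Y\ge y$, then every quantum went to a loop whose key was at least $y$, that is, to one of the first $n_i+1$ iterations of some loop $i\le j$. Bounding the first iteration of each loop, which may already be under way, by $\bar\tau$, we find
\begin{equation*}
W(T)\le M\bar\tau+\sum_{i\le j}\sum_{l=2}^{n_i+1}\tau_{i,l}.
\end{equation*}
The Chernoff bound at $\theta_j$, together with \eqref{eq:theta} and \eqref{eq:test}, gives
\begin{align*}
\Prob\{Y\ge y\}&\le Ce^{T\sum_{i\le j}R_i\varphi_i(\theta_j)-my}\,\E\{e^{-\theta_jW(T)}\}\\
&\le Ce^{-\epsilon T-my},
\end{align*}
where $C$ and $\epsilon>0$ do not depend on $y$, $T$ or the initial state. Integrating over $-T\le y\le T\ln\alpha_1$ yields
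\begin{equation*}
\E\{e^{mY}\}\le e^{-mT}+CTe^{-\epsilon T},
\end{equation*}
which is below $1/2$ for large $T$. The largest level after several blocks is at most the sum of the values of $Y$ for those blocks. Within a block, levels rise by at most $T\ln\alpha_1$. Conditioning block by block thus gives \eqref{eq:contracting}.

\emph{Necessity.} Suppose that \eqref{eq:test} fails for $j$, and write $\theta=\theta_j$. Take any schedule, and start with no iteration under way. Condition on the chain and on the randomization of the schedule. Reveal each $\tau_{i,1}$ at the start, and reveal $\tau_{i,l+1}$ when iteration $l$ of loop $i$ ends.

A bounded number of variables is revealed in $t$ steps, and which one comes next is determined by those already revealed. Hence the product of $e^{\theta\tau_{i,l}-\varphi_i(\theta)}$ over the revealed variables with $i\le j$ has mean one. There are $S_i(t)+1$ such variables for loop $i$, and their total is at most $W(t)+M\bar\tau$. It follows that
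\begin{equation*}
\E\big\{e^{-\sum_{i\le j}\varphi_i(\theta)S_i(t)}\big\}\ge e^{-\theta M\bar\tau}\,\E\{e^{-\theta W(t)}\}.
\end{equation*}

By \eqref{eq:theta}, the weights $\omega_i=\varphi_i(\theta)/(mc_i)$ for $i\le j$, and $\omega_i=0$ otherwise, belong to $\Omega$. They give
$m\omega^\top Z(t)=\sum_{i\le j}\varphi_i(\theta)(R_it-S_i(t))$.
So for every $t$, some initial state has $\E\{e^{m\omega^\top Z(t)}\}\ge e^{-\theta M\bar\tau}$. No schedule is contracting, and Theorem~\ref{thm:main} completes the proof.
\end{proof}

The priority rule uses neither $Q$, nor the laws of the execution times, nor $m$. They affect only how large $T$ and $\Lambda$ must be. For an irreducible chain, and to first order in $\theta_M$, the last inequality in \eqref{eq:test} says that $\sum_iR_i\E\{\tau_{i,1}\}$ is less than the mean supply. This is a utilization test in the manner of~\cite{ll73}, with loop $i$ weighted by $R_i$.

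As a special case, take one loop with i.i.d.\ availability $\Prob\{N(k)=l\}=p_l$, unit execution times and $m=1$. Then \eqref{eq:test} reads
\begin{equation}
\label{eq:one}
\alpha\sum_lp_l(\rho/\alpha)^l<1.
\end{equation}
If $p_0+p_1=1$, this is the baseline condition of~\cite{qg13}. In general it has the form of the scalar data-rate condition in~\cite{mde06}, with each iteration worth $\log_2(\alpha/\rho)$ bits.

A common way to share a processor is to reserve for each loop a fixed fraction $\beta$ of the time available in every step. For unit execution times and rational $\beta$, we can subdivide the quantum and apply Theorem~\ref{thm:single}. Loop $i$ is then schedulable on its share if and only if
\begin{equation}
\label{eq:share}
m\ln\alpha_i<\psi(\beta mc_i).
\end{equation}
If the loops are schedulable together, then each is schedulable with $\beta=1$. Fixed shares therefore cost at most a factor $M$ in processor speed. This factor cannot be improved.

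\begin{coro}
\label{cor:shares}
Let the supply be i.i.d., equal to zero with probability $p_0\in(0,1)$, and let all execution times be one. For every $M$ and every rational $\beta\in(0,1)$, there are $M$ loops that are schedulable together, although none is schedulable on the share $\beta$.
\end{coro}

\begin{proof}
The function $\psi$ is concave, strictly increasing and bounded by $-\ln p_0$. Hence $G(y)\eq y\psi(1/y)$, with $G(0)=0$, is concave and continuous. For $y_1,\dots,y_M>0$, put $Y_j\eq\sum_{i\le j}y_i$ and
\begin{equation*}
b_i\eq\big(G(Y_i)-G(Y_{i-1})\big)/y_i.
\end{equation*}
By concavity, $-\ln p_0\ge b_1\ge\dots\ge b_M$. For fixed $y_i$, we have $b_i\to\psi(1/y_i)$ as $Y_{i-1}\to0$. We can therefore choose $y_M,\dots,y_1$ in turn, each so small that $\psi(\beta/y_i)<b_i<1/y_i$ for all $i$.

Define the loops by $mc_i=1/y_i$ and $m\ln\alpha_i=(1-\epsilon)b_i$, so that $\rho_i<1<\alpha_i$. For small $\epsilon>0$, each violates \eqref{eq:share}. On the other hand, $\theta_j=1/Y_j$ and $\sum_{i\le j}R_i=(1-\epsilon)G(Y_j)$, which gives \eqref{eq:test}.
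\end{proof}

\subsection{Several Cores}
Now let $g(k)$ be the chain itself. Suppose that there are numbers $r_g(\I)$, for the sets $\I$ of loops, with two properties. First, every decision gives $\sum_{i\in\I}N_i(k)\le r_{g(k)}(\I)$. Second, for every ordering of the loops, some decision attains equality for all initial segments $\I$ of that ordering. We call that decision \emph{serving in this order}.

For example, let the cores have random speeds, with each loop using at most one core per step and each core at most one loop. Then $r_g(\I)$ is the total number of iterations offered by the $|\I|$ fastest cores. Define
\begin{align*}
\theta_\I&\eq m\Big/\sum_{i\in\I}c_i^{-1},\\
\psi_\I&\eq-\ln\spr\big(\diag(e^{-\theta_\I r_g(\I)})Q\big).
\end{align*}

\begin{thm}
\label{thm:cores}
The loops are schedulable on such a platform if and only if
\begin{equation}
\label{eq:cores}
\theta_\I\sum_{i\in\I}R_i<\psi_\I\quad\text{for every nonempty }\I.
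\end{equation}
In that case, serving in order of decreasing level, with the order updated every $T$ steps, is contracting for every sufficiently large $T$.
\end{thm}

\begin{proof}
Let $\omega^\I\in\Omega$ have entries $\theta_\I/(mc_i)$ on $\I$ and zero elsewhere. Then
\begin{equation}
\label{eq:subset}
m(\omega^\I)^\top Z(t)\ge\theta_\I\Big(t\sum_{i\in\I}R_i-\sum_{k<t}r_{g(k)}(\I)\Big).
\end{equation}
If \eqref{eq:cores} fails for $\I$, this gives $\lambda(\omega^\I)\ge1$.

Conversely, suppose that \eqref{eq:cores} holds. Given $\omega\in\Omega$, let $\pi(\omega)$ serve in order of decreasing $\omega_ic_i$. Then $\omega$ is a convex combination of the vectors $\omega^\I$ for the initial segments of this order, and \eqref{eq:subset} is an equality for these sets. Convexity of the exponential gives
\begin{equation*}
\big\|H_{\pi(\omega)}(\omega)^T\big\|_\infty\le\max_\I e^{T(\theta_\I\sum_{i\in\I}R_i-\psi_\I)+o(T)},
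\end{equation*}
uniformly in $\omega$. Hence \eqref{eq:block} holds for large $T$. In the proof of Lemma~\ref{lem:upper}, $\omega_i(Z)c_i$ is proportional to $e^{\eta Z_i}$. So the schedule constructed there is the stated one, whatever the value of $\eta$. Theorem~\ref{thm:main} now gives both claims.
\end{proof}

\section{Numerical Examples}
\label{sec:examples}
The numbers below are obtained by evaluating the stability conditions, with $m=1$ and unit execution times.

We first take one loop with $\rho=0.9$ and a processor used in~\cite{qg13}, namely $p_0=p_1=p_2=0.3$ and $p_3=0.1$. The condition given there for the baseline algorithm covers $\alpha$ up to about $1.23$. The one for Algorithms A$_1$ and A$_2$ covers $\alpha$ up to about $1.44$. By \eqref{eq:one}, the exact limit lies between $1.95$ and $1.96$.

Next, let the processor supply one quantum or none, independently and with equal probability. Take two loops with
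\begin{equation*}
(\alpha_1,c_1)=(1.9,\,4),\qquad(\alpha_2,c_2)=(1.25,\,1).
\end{equation*}
By \eqref{eq:share}, they need shares exceeding $0.73$ and $0.51$, so no fixed division of the processor suffices. However, $\theta_1=4$ and $\theta_2=0.8$, and the two inequalities in \eqref{eq:test} become
\begin{align*}
1.9\,(1+e^{-4})/2&\approx0.967<1,\\
1.9^{0.2}\,1.25^{0.8}\,(1+e^{-0.8})/2&\approx0.985<1.
\end{align*}
The priority rule of Theorem~\ref{thm:single}, with Algorithm A$_3$ and large enough $T$ and $\Lambda$, therefore stabilizes both loops.

\section{Conclusions}
\label{sec:conclusions}
We have determined which collections of anytime control loops can share a finite-state Markov platform, in the worst case over plants with given Lyapunov factors and over algorithms that access them by evaluation. Linear time-invariant plants of large dimension are already the hardest case. For one processor, and for the multicore platforms considered, the condition is explicit and is attained by a priority rule.

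Particular plants may need less computation than the worst case. Also, the frame length has to suit the stability margin, and our bound on the disturbance gain grows exponentially with it. Finding the best disturbance gain inside the stability region, and the exact region for a prescribed buffer size, are natural next problems.

\end{document}
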